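\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\nabla}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tA}{\tilde{A}}

\title{A Short Proof of Linear Convergence for Stochastic Variance Reduced Gradient with Second Order Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a simpler proof of the theorem of Tankaria and Yamashita that the stochastic variance reduced gradient (SVRG) method and its second order variants converge linearly. We measure the distance of the iterates to a point between the minimizer and the snapshot. The estimate for one iteration is then a weighted average of two instances of a single textbook inequality, and no bound of the variance by optimality gaps is needed. The proof gives the full theorem, with a smaller convergence factor and a wider range of step sizes and epoch lengths.
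\end{abstract}

\section{Introduction}

Training a model on $n$ samples commonly leads to the problem
\begin{equation}\label{problem}
  \min_{w\in\R^d} F(w)=\frac1n\sum_{i=1}^n f_i(w),
\end{equation}
where each $f_i$ is convex with an $L$-Lipschitz gradient and $F$ is $\mu$-strongly convex. Ridge regression and $\ell_2$-regularized logistic regression are examples. We write $w_*$ for the solution, $\Delta(w)=F(w)-F(w_*)$ for the optimality gap, and $\kappa=L/\mu$.

A full gradient step for \eqref{problem} costs $n$ component gradients. A stochastic gradient step~\cite{RM} costs one, but its noise persists at $w_*$. The SVRG method of Johnson and Zhang~\cite{JZ} corrects the stochastic gradient with gradients taken at a snapshot $\tw$, which is renewed every $m$ iterations. Gower, Le Roux and Bach~\cite{GLB} added a correction built from Hessians, and Tankaria and Yamashita~\cite{TY} replaced the Hessians by Barzilai-Borwein (BB) scalars~\cite{BB}.

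The main result of Tankaria and Yamashita~\cite[Theorem 4.1]{TY} covers all of these methods through a constant $\alpha$ that measures the quality of the correction. For a step size $\eta$ with $\eta L(2\alpha+1)<1$, it states that
\begin{equation}\label{beta}
  \E[\Delta(\tw_k)]\le\beta^k\,\E[\Delta(\tw_0)],\qquad
  \beta=\frac{1}{\mu\eta(1-\eta L(2\alpha+1))m}+\frac{2L\eta\alpha}{1-\eta L(2\alpha+1)},
\end{equation}
whenever $\beta<1$, where $\tw_k$ is the $k$-th snapshot.

Two lines of earlier analysis are relevant here. The first bounds the variance by $\Delta(w)+\Delta(\tw)$, passing through the gradients $\g f_i(w_*)$. This is the argument of~\cite{JZ}, which \cite{TY} extends. It is the simplest earlier proof that we know, and it is still the one given in recent expositions~\cite{Lodhi,Weissmann}. The second line concerns accelerated methods. Allen-Zhu~\cite[Lemma 2.4]{AZ} compares $w$ with $\tw$ directly. This leaves an inner product, which he cancels by adding momentum to the algorithm; see also~\cite{ASVRG,MiG,ZSC}.

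We use the same cancellation, but obtain it by moving the point from which distances are measured. The algorithm is unchanged, and most steps of the first argument become unnecessary. Table~\ref{tab} compares the proofs, and Section~\ref{sec:shift} explains what we borrow from the second line.

\begin{table}[ht]
\centering
\small
\caption{Steps used by the proofs, and the ranges in which they can give a factor below $1$}
\label{tab}
\medskip
\begin{tabular}{|l||c|c|c|}
\hline
 & \cite{JZ,Lodhi} (SVRG only) & \cite{TY} & This paper\\
\hline\hline
Uses of the smoothness inequality (Lemma~\ref{lem:smooth}) & 2 & 3 & 2\\
Splitting at $\g f_i(w_*)$ by Young's inequality & yes & yes & no\\
Bound on the second moment by optimality gaps & yes & yes & no\\
Separate convexity step & yes & yes & no\\
Absorbing an error term into the decrease & yes & yes & no\\
\hline
Step size $\eta L$ & $<1/4$ & $<1/(4\alpha+1)$ & $\le 1/(\alpha+1)$\\
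Epoch length $m$ & $>16\kappa$ & $>4(4\alpha+1)\kappa$ & $>\kappa$\\
\hline
\end{tabular}
\end{table}

The contributions are the following.
\begin{itemize}
\item We derive \eqref{beta} in a few lines from one textbook inequality, whose short proof is included. No result of~\cite{TY} is used.
\item The same lines replace $\beta$ by $\alpha\eta L+(1-\alpha\eta L)^2/(\mu\eta m)$. They also give linear convergence for every $\eta\le 1/((\alpha+1)L)$ and every $m>\kappa$.
\end{itemize}

Section 2 recalls the methods, and Section 3 describes the idea. Section 4 proves the main theorem and then, for completeness, the companion results of~\cite{TY}. Section 5 concludes.

\section{The existing methods: SVRG and its second order variants}

All the methods that we consider are instances of the following scheme from~\cite{TY}.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1.} Given $\tw_0$, a step size $\eta>0$ and an integer $m\ge1$, repeat for $k=1,2,\dots$
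\begin{enumerate}
\item Set $w_0=\tw=\tw_{k-1}$. Choose $d\times d$ matrices $\tA_1,\dots,\tA_n$, and let $\tA$ be their mean.
\item For $t=1,\dots,m$, draw $i_t\in\{1,\dots,n\}$ uniformly and independently of the past, and set
\[
 w_t=w_{t-1}-\eta v_t,\qquad
 v_t=\g f_{i_t}(w_{t-1})-\g f_{i_t}(\tw)+\g F(\tw)+(\tA-\tA_{i_t})(w_{t-1}-\tw).
\]
\item Option 1: set $\tw_k=w_m$.\\
Option 2: set $\tw_k=w_t$ for an independent uniform $t\in\{0,\dots,m-1\}$.
\end{enumerate}
\end{minipage}}
\medskip

The choice $\tA_i=0$ is SVRG~\cite{JZ}. Taking $\g^2 f_i(\tw)$, or its diagonal part, gives SVRG-2 or SVRG-2D~\cite{GLB}. The method SVRG-2BB~\cite{TY} takes
\[
 \tA_i=\frac{(\tw-\hat w)^T(\g f_i(\tw)-\g f_i(\hat w))}{\|\tw-\hat w\|^2}\,I,
\]
where $\hat w$ is the preceding snapshot. If there is none, or if it equals $\tw$, any $\hat w\ne\tw$ will do. In this case $\tA=aI$ for a scalar $a$. The method SVRG-2BBS~\cite{TY} is SVRG-2BB with option 1 and the variable step size $\xi_t/(m_1a)$, where $m_1>0$ is fixed and $0<\xi_{\min}\le\xi_t\le\xi_{\max}$.

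\section{SVRG with a shifted center}\label{sec:shift}

This section gives the motivation and the sources of the proof. Section 4 does not depend on it.

\subsection{The standard argument}

Expanding $\|w-\eta v_t-w_*\|^2$ at $w=w_{t-1}$ produces a linear term $-2\eta\g F(w)^T(w-w_*)$ and a variance term. The variance is governed by $\g f_i(w)-\g f_i(\tw)$. The proofs in~\cite{JZ,TY} insert $\g f_i(w_*)$ into this difference, apply Young's inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, and bound the pieces by $\Delta(w)$ and $\Delta(\tw)$. They bound the linear term by convexity. Part of the resulting decrease must then pay for the multiple of $\Delta(w)$ created by the splitting. This is where the denominators in \eqref{beta} come from.

\subsection{Shifting the center}

Without the splitting, smoothness bounds the variance by a multiple of
\[
 F(\tw)-F(w)+\g F(w)^T(w-\tw).
\]
Here $F(w)$ already has the favorable sign. The last term has the same form as the linear term of the expansion, so it is accounted for by measuring distances from
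\[
 z=\theta\tw+(1-\theta)w_*
\]
for a suitable $\theta$. Since $z$ is fixed during an epoch, the distances still telescope. The final distance is discarded, so $z$ is free to change between epochs.

The closest earlier results concern the momentum methods of Zhou, Shang and Cheng~\cite{MiG} and of Shang et al.~\cite{ASVRG}. These methods update an auxiliary sequence $y_t$ and evaluate gradients at $\theta\tw+(1-\theta)y_t$. If there is no proximal term and $y_0=\tw$, these points follow the SVRG recursion, and their distance to $z$ is $(1-\theta)\|y_t-w_*\|$. Accordingly, the expression for our factor $\rho$ below already occurs in~\cite[Theorem 1]{ASVRG}, for a proximal momentum method with $\tA_i=0$ and $\theta\ge\eta L/(1-\eta L)$. Using Lemma~\ref{lem:smooth} in place of plain convexity is also a known device in the analysis of accelerated SVRG~\cite{ZSC}. Our contribution is the direct proof for Algorithm 1 that these ideas yield. It needs neither an auxiliary sequence nor the descent estimate with Young's inequality used in~\cite{AZ,MiG}.

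\section{Convergence analysis}

We write $\E_t$ for the average over $i_t$, with all earlier draws held fixed, and we put
\[
 r_t=\g f_{i_t}(w_{t-1})-\g f_{i_t}(\tw)-\tA_{i_t}(w_{t-1}-\tw).
\]

\begin{asm}\label{asm:convex}
Every $f_i$ is convex and has an $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex with $\mu>0$.
\end{asm}

\begin{asm}\label{asm:alpha}
For some $\alpha\ge0$, every iteration satisfies
$\E_t\|r_t\|^2\le\alpha\,\E_t\|\g f_{i_t}(w_{t-1})-\g f_{i_t}(\tw)\|^2$.
\end{asm}

These are the assumptions of~\cite{TY}, except that the individual $f_i$ need not be strongly convex. By its definition, $v_t=\g F(w_{t-1})+r_t-\E_t r_t$. Hence $\E_t v_t=\g F(w_{t-1})$, and since a variance is at most the second moment,
\begin{equation}\label{moment}
 \E_t\|v_t\|^2\le\|\g F(w_{t-1})\|^2+\alpha\,\E_t\|\g f_{i_t}(w_{t-1})-\g f_{i_t}(\tw)\|^2 .
\end{equation}

Our only tool is the following classical inequality.

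\begin{lemma}[{\cite[Theorem 2.1.5]{Nesterov}}]\label{lem:smooth}
If $h:\R^d\to\R$ is convex with an $L$-Lipschitz gradient, then for all $w,y\in\R^d$,
\[
 h(y)\ge h(w)+\g h(w)^T(y-w)+\frac1{2L}\|\g h(w)-\g h(y)\|^2 .
\]
\end{lemma}

\begin{proof}
For every $u$, convexity and the Lipschitz condition give
\[
 h(w)+\g h(w)^T(u-w)\le h(u)\le h(y)+\g h(y)^T(u-y)+\tfrac L2\|u-y\|^2 .
\]
Take $u=y+(\g h(w)-\g h(y))/L$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:convex} and~\ref{asm:alpha} hold, and run Algorithm 1 with option 2. For every $\theta$ with $\alpha\eta L\le\theta\le1-\eta L$,
\[
 \E[\Delta(\tw_k)]\le\rho^k\,\E[\Delta(\tw_0)],\qquad
 \rho=\theta+\frac{(1-\theta)^2}{\mu\eta m}.
\]
In particular, \eqref{beta} holds whenever $\eta L(2\alpha+1)<1$.
\end{theorem}

\begin{proof}
Condition on the start of epoch $k$, and let $z=\theta\tw+(1-\theta)w_*$ and $w=w_{t-1}$. Apply Lemma~\ref{lem:smooth} to $f_{i_t}$ with $y=\tw$, averaging over $i_t$, and to $F$ with $y=w_*$:
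\begin{align*}
 \Delta(\tw)&\ge\Delta(w)+\g F(w)^T(\tw-w)+\frac1{2L}\E_t\|\g f_{i_t}(w)-\g f_{i_t}(\tw)\|^2,\\
 0&\ge\Delta(w)+\g F(w)^T(w_*-w)+\frac1{2L}\|\g F(w)\|^2 .
\end{align*}
Add these with the weights $\theta\ge\alpha\eta L$ and $1-\theta\ge\eta L$. By \eqref{moment} and $w_t=w-\eta v_t$,
\[
 \theta\Delta(\tw)-\Delta(w_{t-1})
 \ \ge\ \g F(w)^T(z-w)+\frac\eta2\,\E_t\|v_t\|^2
 \ =\ \frac{\E_t\|w_t-z\|^2-\|w_{t-1}-z\|^2}{2\eta}.
\]
Take expectations and average over $t=1,\dots,m$. The right side telescopes, and $w_0-z=(1-\theta)(\tw-w_*)$. Therefore, by option 2,
\[
 \E[\Delta(\tw_k)]\le\theta\Delta(\tw)+\frac{(1-\theta)^2\|\tw-w_*\|^2}{2\eta m}\le\rho\,\Delta(\tw),
\]
where the last step is strong convexity, $\frac\mu2\|\tw-w_*\|^2\le\Delta(\tw)$. Since $\tw=\tw_{k-1}$, taking total expectations and iterating proves the first claim.

If $\eta L(2\alpha+1)<1$, then $\theta=\alpha\eta L$ is admissible, and $\rho\le\frac1{\mu\eta m}+\alpha\eta L\le\beta$ term by term.
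\end{proof}

\begin{remark}
The condition $\eta L(2\alpha+1)<1$ is implicit in~\cite[Theorem 4.1]{TY}, since otherwise $\beta$ is negative or undefined. Thus Theorem~\ref{thm:main} contains that theorem in full. If Assumption~\ref{asm:alpha} is known only in total expectation, the same lines apply with total expectations throughout.
\end{remark}

\begin{remark}
For any $\eta\le1/((\alpha+1)L)$ we may take $\theta=1-\eta L$. Then $\rho=1-\eta L(1-\kappa/m)$, which is below $1$ as soon as $m>\kappa$. In contrast, $\beta<1$ means $\mu\eta m(1-\eta L(4\alpha+1))>1$, which forces $\eta L<1/(4\alpha+1)$ and $m>4(4\alpha+1)\kappa$. For SVRG we have $\alpha=1$, and $\eta=1/(2L)$ gives $\rho=\frac12+\frac{\kappa}{2m}$.
\end{remark}

The proof of the main result is now complete. The rest of this section covers the companion results of~\cite{TY}, for which we claim no new technique.

We begin with option 1. The next statement contains Theorems 4.2 and 4.3 of~\cite{TY}, with the second term of their factors halved. The proof given there uses $\Delta(w)\ge\g F(w)^T(w-w_*)$, whereas convexity gives the opposite inequality. The argument of Tan et al.~\cite[Lemma 3.5]{Tan} avoids this step, and we follow it.

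\begin{theorem}\label{thm:last}
Let Assumptions~\ref{asm:convex} and~\ref{asm:alpha} hold. Run Algorithm 1 with option 1 and with step sizes in $[\eta_0,\eta_1]$, each chosen before its index $i_t$ is drawn. Suppose that $\eta_0>0$ and $c=1-\eta_1L(2\alpha+1)>0$. Then, conditionally on the start of epoch $k$,
\[
 \E\|\tw_k-w_*\|^2\le\gamma\,\|\tw_{k-1}-w_*\|^2,\qquad
 \gamma=(1-2\eta_0\mu c)^m+\frac{\alpha\eta_1^2L^2}{\eta_0\mu c}.
\]
Consequently, $\E\|\tw_k-w_*\|^2\le\gamma^k\,\E\|\tw_0-w_*\|^2$.
\end{theorem}

\begin{proof}
Let $w=w_{t-1}$, $R=\|\tw-w_*\|$ and $P=\g F(w)^T(w-w_*)\ge\mu\|w-w_*\|^2$. Adding Lemma~\ref{lem:smooth} for the pairs $(w,w_*)$ and $(w_*,w)$ shows that both $\|\g F(w)\|^2$ and $\E_t\|\g f_{i_t}(w)-\g f_{i_t}(w_*)\|^2$ are at most $LP$. Also $\|\g f_i(\tw)-\g f_i(w_*)\|\le LR$. So \eqref{moment} and Young's inequality give $\E_t\|v_t\|^2\le(2\alpha+1)LP+2\alpha L^2R^2$. For the current step size $\eta$ we have $2-\eta L(2\alpha+1)\ge1+c\ge2c$, and hence
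\begin{align*}
 \E_t\|w_t-w_*\|^2&\le\|w-w_*\|^2-\eta\,(2-\eta L(2\alpha+1))P+2\alpha\eta^2L^2R^2\\
 &\le(1-2\eta_0\mu c)\|w-w_*\|^2+2\alpha\eta_1^2L^2R^2 .
\end{align*}
Since $0<2\eta_0\mu c\le2\eta_1L(1-\eta_1L)\le\frac12$, we may iterate this $m$ times and bound the geometric sum by $1/(2\eta_0\mu c)$.
\end{proof}

It remains to check Assumption~\ref{asm:alpha} for the second order variants.

\begin{lemma}\label{lem:alpha}
Let every $f_i$ be twice continuously differentiable with $\mu I\preceq\g^2f_i\preceq LI$. Then SVRG-2, SVRG-2D, SVRG-2BB and SVRG-2BBS satisfy Assumption~\ref{asm:alpha} with $\alpha=(\kappa-1)^2$. If the Hessians are $\tilde L$-Lipschitz and $\|w_{t-1}-\tw\|^2\le M$ throughout, then SVRG-2 also satisfies it with $\alpha=\tilde L^2M/(4\mu^2)$.
\end{lemma}

\begin{proof}
Let $i=i_t$, $s=w_{t-1}-\tw$ and $H=\int_0^1\g^2f_i(\tw+\tau s)\,d\tau$. Then $\g f_i(w_{t-1})-\g f_i(\tw)=Hs$ and $r_t=(H-\tA_i)s$. Since $\|Hs\|\ge\mu\|s\|$,
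\[
 \|r_t\|\le\frac{\|H-\tA_i\|}{\mu}\,\|\g f_i(w_{t-1})-\g f_i(\tw)\| .
\]
Diagonal entries of Hessians and BB scalars are Rayleigh quotients of Hessians or of their averages. So for each method, $H$ and $\tA_i$ are symmetric with eigenvalues in $[\mu,L]$, which gives $\|H-\tA_i\|\le L-\mu$. For SVRG-2 with Lipschitz Hessians, we also have $\|H-\tA_i\|\le\tilde L\|s\|/2$.
\end{proof}

The first constant improves the one in~\cite[Lemma 4.8]{TY}, which is printed as $4L^2/\mu$ and should read $4L^2/\mu^2$. Finally, the step sizes of SVRG-2BBS lie between $\eta_0=\xi_{\min}/(m_1L)$ and $\eta_1=\xi_{\max}/(m_1\mu)$, because $a\in[\mu,L]$. Thus Theorem~\ref{thm:last} applies to that method whenever $c>0$.

\section{Conclusion}

We proved the linear convergence theorem of Tankaria and Yamashita by measuring distances from a point between the snapshot and the minimizer. The proof averages two instances of one inequality and sums over an epoch. It keeps the telescoping of the classical argument and drops the splitting of the variance, together with the estimates that the splitting requires. Dropping these steps also improves the convergence factor and lowers the required epoch length to $m>L/\mu$, for every $\alpha$.

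\end{document}
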